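# Learning Nash Equilibria of Monotone Games from Inexact Payoffs via Mixed Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex function of $d$ variables can be minimized to accuracy $\epsilon$ with $\mathrm{poly}(d,\log\frac1\epsilon)$ evaluations, even if each has an adversarial error of size $\epsilon/\mathrm{poly}(d)$. This paper asks whether Nash equilibria of monotone games are equally tractable, and shows that the answer depends on the type of query. If the expected payoffs of mixed profiles can be queried, then $\mathrm{poly}(d,\log\frac1\epsilon)$ queries with errors $\epsilon/\mathrm{poly}(d,\log\frac1\epsilon)$ suffice to find a pure $\epsilon$-equilibrium. No smoothness or strong monotonicity is needed. If only pure profiles can be queried, then $2^{\Omega(d)}$ queries can be necessary, even with errors $\epsilon^{1+c}$ and $\log\frac1\epsilon=O(d^2)$. The positive result also gives a sample complexity of $\mathrm{poly}(d,\log\frac1\epsilon)/\epsilon^2$ under stochastic noise, which is optimal in $\epsilon$ up to logarithmic factors.

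## 1 Introduction

Nash equilibrium (NE) is the standard prediction for a game among self-interested agents, and monotone games [Rosen, 1965] are the main class of continuous games in which it can be computed efficiently. The class includes convex-concave zero-sum games, games with a convex potential, and linear Cournot markets. The classical algorithms for these games use gradients. An analyst who studies a game through a simulator or an experiment sees only payoffs, and those payoffs contain sampling noise and modeling error.

For a single agent, such errors do little harm. Approximate values suffice to minimize a convex function at a linear rate, down to the error level times a polynomial in the dimension. Averaging then gives a sample complexity of order $\epsilon^{-2}$ under stochastic noise [Belloni et al., 2015].

These arguments compare the values of one objective at distant points, and a monotone game need not have such an objective. The usual substitute is to estimate gradients by smoothing at a single small scale. For Lipschitz losses this requires errors of order $\epsilon^2$, or $\epsilon^{-4}$ noisy samples. For smooth losses it requires errors of order $\epsilon^{3/2}$, or $\epsilon^{-3}$ samples. We ask whether the single-agent guarantees extend to all monotone games.

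**Our Results and Implications.** Let $d$ be the total dimension of the action sets, and let $L=2d+\log(1/\epsilon)$.

1. With *mixed* queries, the guarantees extend. A deterministic algorithm finds a pure $\epsilon$-NE from $L^{O(1)}$ queries whose answers have adversarial errors $\epsilon/L^{O(1)}$ (Theorem 1).
2. Consequently, $L^{O(1)}\epsilon^{-2}$ noisy payoff observations suffice, and they can be collected in $L^{O(1)}$ batches (Corollary 1). The algorithm also solves games that are only close to monotone (Corollary 2).
3. With *pure* queries, the logarithmic query bound does not extend. Every randomized algorithm needs $2^{d/3}-1$ queries on some monotone game, even if the errors are polynomially smaller than $\epsilon$ (Theorem 2).

## 2 Related Work

### 2.1 Convex optimization with inexact values

Belloni et al. [2015] minimize a convex function from $\mathrm{poly}(d,\log\frac1\epsilon)$ point evaluations with errors of order $\epsilon/d$. Risteski and Li [2016] study the largest tolerable error. Under stochastic noise, Agarwal et al. [2011] obtain regret $\tilde O(\mathrm{poly}(d)\sqrt T)$, and Bubeck et al. [2017] do so against an adversary. Such results handle games with a convex potential and, through self-play, convex-concave zero-sum games. They do not give an NE of a general monotone game.

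We use several known tools:

- One-point and ellipsoidal smoothing are due to Flaxman et al. [2005] and Abernethy et al. [2008].
- Optimizing a location and a scale under a log-determinant term is standard in variational inference [Challis and Barber, 2013].
- Our inner solver combines recursive regularization [Allen-Zhu, 2018; Foster et al., 2019; Chen and Luo, 2024] with the accuracy certificates of Nemirovski et al. [2010].

The new ingredient of our upper bound is an inequality that records the curvature found at every scale and survives changes of the regularizer.

### 2.2 Payoff-based learning in games

For smooth, strongly monotone games, Bravo et al. [2018] obtain squared distance $O(T^{-1/3})$ to the equilibrium. Ba et al. [2021] and Drusvyatskiy et al. [2022] improve this to $\tilde O(T^{-1/2})$.

For merely monotone games, Tatarenko and Kamgarpour [2019] prove asymptotic convergence and leave the rate open. Dong et al. [2024] obtain a $T^{-1/4}$ rate in a Bregman divergence for smooth games. Maiti et al. [2026] obtain a last-iterate rate of $\tilde O(T^{-1/4})$ for bilinear saddle-point problems. These works study uncoupled dynamics, a restriction that we do not impose. To our knowledge, an $\tilde O(\epsilon^{-2})$ bound for general monotone games was not available even to a centralized learner.

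For finite games, payoff queries are studied by Fearnley et al. [2015], and queries to distributions over profiles by Babichenko [2016].

## 3 Preliminaries and Problem Setup

Agent $i\in[n]$ has a known convex body $\mathcal X_i\subset\mathbb R^{d_i}$ of actions and an unknown Borel loss $\ell_i:\mathcal X\to[0,1]$. Here $\mathcal X=\prod_i\mathcal X_i$ and $d=\sum_i d_i$.

**Assumption 1.** Each $\ell_i$ is convex in $x_i$. There is a Borel map $F:\operatorname{int}\mathcal X\to\mathbb R^d$ with $F_i(x)\in\partial_{x_i}\ell_i(x)$ that is monotone:
$$\langle F(x)-F(y),x-y\rangle\ge0\qquad\text{for all }x,y.$$

For differentiable losses this is the usual definition of a monotone game. It is preserved by affine changes of each agent's coordinates. By John's theorem we may therefore assume $B_i\subseteq\mathcal X_i\subseteq dB_i$, where $B_i$ is the Euclidean unit ball. Convexity and boundedness give $\|F_i(x)\|\le1/\operatorname{dist}(x_i,\partial\mathcal X_i)$.

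The *exploitability* of a profile is
$$f(x)=\sum_{i\in[n]}\Big(\ell_i(x)-\inf_{y_i\in\mathcal X_i}\ell_i(y_i,x_{-i})\Big).$$
We call $x$ an $\epsilon$-NE if $f(x)\le\epsilon$.

A *pure query* of accuracy $\zeta$ names a profile $x$ and receives each $\ell_i(x)$ up to an additive error $\zeta$. A *mixed query* names a product distribution $\pi$ on $\mathcal X$ and receives each $\mathbb E_\pi\ell_i$ up to an additive error $\zeta$. The errors may be adversarial.

**Example 1.** On $[-1,1]^2$, let $\ell_1=\ell_2=|x_1-x_2|/4+(x_1+x_2+2)/8$. The common loss is minimized only at $(-1,-1)$, yet every diagonal point is an exact NE. An agent whose loss rises quickly on both sides of its action is insensitive to a small additional slope. Our algorithm measures this tolerance and uses it for regularization.

All matrices in Sections 4 and 5 are block diagonal, with one block per agent. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Pairs $(m,M)$ of a vector and a matrix carry the Euclidean inner product.

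## 4 Algorithms

### 4.1 Smoothing over Cells

A *cell* is a pair $(\mu,A)$ with $\mu\in\operatorname{int}\mathcal X$ and $\mu_i+A_iB_i\subseteq\mathcal X_i$ for all $i$. The matrix $A$ may be singular. The cells form a convex set.

Let $\xi=(\xi_1,\dots,\xi_n)$ have independent blocks with densities $q_i(\xi_i)\propto(1-4\|\xi_i\|^2)_+^3$. A cell defines the mixed profile
$$Y=\mu+A\xi .$$
Since $\|\xi_i\|\le1/2$, the profile $Y$ stays in a compact subset of $\operatorname{int}\mathcal X$, on which $F$ is bounded.

Put $\Delta_k=2^{-k}$ and $Q_k=4d^2+5dk$. Let $K$ be the least positive integer with $2dQ_K(K+2)\Delta_K\le\epsilon$, and set
$$Q=Q_K,\qquad W=3Q,\qquad \tau=\frac{\Delta_K}{16KW},\qquad\eta=\frac{\tau}{W}.$$

The algorithm builds cells $(c_k,T_k)$ for $k=0,\dots,K$, with each $T_k$ invertible. Informally, $T_k$ describes how far each agent can move before it meets its boundary or its loss curves by about $\Delta_k$.

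### 4.2 Penalties and Averaging

Each cell contributes a weak convex penalty centered at $c_k$. The accumulated penalty is
$$R_k(x)=3\tau\sum_{j<k}\sum_{i\in[n]}\sqrt{1+\|T_{j,i}^{-1}(x_i-c_{j,i})\|^2}.$$

Phase $k$ uses local coordinates, in which $z=(m,M)$ stands for $(\mu,A)=(c_k+T_km,\,T_kM)$. Define an operator $P_k$ on cells by
$$\langle P_k(z),(m',M')\rangle=\mathbb E\langle F(Y),T_k(m'+M'\xi)\rangle+\langle\nabla R_{k+1}(\mu),T_km'\rangle .$$
Coupling two cells through the same $\xi$ shows that $P_k$ is monotone.

Let $Z_k$ be the set of cells $(m,S)$ with $S$ symmetric, $W^{-1}I\preceq S\preceq WI$ and $\|m\|\le W/\tau$. It is convex and compact, contains $(0,I)$, and has diameter at most $D=4W/\tau$. On $Z_k$, define
$$H_k(m,S)=P_k(m,S)-(0,\,4\Delta_kS^{-1}).$$
The added term is the gradient of the convex function $-4\Delta_k\log\det S$, so $H_k$ is monotone.

Let $\Lambda$ be the bound in Lemma 1 below, and put $\rho=\eta/(2\Lambda)$.

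> **Algorithm 1: Averaged Cells for Equilibrium (ACE)**
>
> 1. Set $c_0=0$ and $T_0=I$.
> 2. For $k=0,\dots,K-1$:
>    - Apply the solver of Lemma 2 to $H_k$ on $Z_k$, with parameters $\eta$ and $\rho$. Call its output $(\hat m,\hat S)$.
>    - Set $c_{k+1}=c_k+\frac12T_k\hat m$ and $T_{k+1}=\frac12T_k\hat S$.
> 3. Output $c_K$.

The penalty absorbs the query errors, but its slope must remain small relative to the final cell. This requires that no cell be much wider than an earlier one in any direction. Comparing only consecutive cells would lose a polynomial factor in every phase. Moving halfway to the new solution lets us average the old and new optimality inequalities, so these losses add instead of multiplying.

## 5 Theoretical Results

Assumption 1 is in force throughout, and the proofs are in Appendix A. We first show that $H_k$ can be evaluated from inexact payoffs, however small the current cell is.

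**Lemma 1.** *There is a known $\Lambda=W^{O(1)}$, with $\Lambda\ge1$, for which the following holds. Suppose $(c_k,T_k)$ is a cell and $\|T_j^{-1}T_k\|\le W$ for all $j\le k$. Then, on $Z_k$:*

*(a) $H_k$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz.*

*(b) $H_k$ can be evaluated with error at most $\Lambda\zeta$ from $O(d^2)$ mixed queries of accuracy $\zeta$.*

*(c) If $N$ is the matrix component of $H_k(m,S)$, then $SN$ is symmetric.*

**Lemma 2.** *Let $Z\subset\mathbb R^p$ be convex and compact with diameter at most $D$. Let $H:Z\to\mathbb R^p$ be continuous, monotone and bounded by $\Lambda$. Let $0<\eta\le\Lambda$, $0<\rho<D$ and $J=\lceil\log_2(D/\rho)\rceil$. From $O(pJ(J+\log(\Lambda/\eta)))$ evaluations of $H$, each with error at most $\eta/(32J)$, one can find $\hat z\in Z$ within distance $\rho$ of a point $\bar z\in Z$ satisfying*
$$\langle H(\bar z),z-\bar z\rangle\ge-\eta\|z-\bar z\|\qquad\text{for all }z\in Z.\tag{1}$$

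Accordingly, we run ACE with query accuracy $\zeta=\eta/(32J\Lambda)$.

To state the invariant of the algorithm, define for a cell $(\mu,A)$ and a point $c$
$$\Gamma_k(\mu,A;c)=\mathbb E\langle F(Y),Y-c\rangle+\langle\nabla R_k(\mu),\mu-c\rangle,\qquad \Psi_k(A)=\sum_{j\le k}\|T_j^{-1}A\|_F .$$
The quantity $\Gamma_k$ is affine in $c$. The quantity $\Psi_k$ measures a cell against all the cells built so far.

**Lemma 3.** *For each $k\le K$, the pair $(c_k,T_k)$ is a cell and $\|T_j^{-1}T_k\|\le W$ for all $j\le k$. Every cell $(\mu,A)=(c_k+T_km,T_kS)$ with $S$ symmetric positive semidefinite satisfies*
$$\Gamma_k(\mu,A;c_k)\ge\mathbb E\langle F(Y),T_k\xi\rangle+\Delta_k(\Psi_k(A)-Q_k)-\tau\|m\|.\tag{2}$$
*Every cell $(\mu,A)$, with $\mu=c_k+T_km$, satisfies*
$$\Gamma_k(\mu,A;c_k)\ge\Delta_k(\Psi_k(A)-Q_k)-\tau\|m\|.\tag{3}$$

Applying (3) to cells in which only one agent moves bounds the gain from any deviation.

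**Lemma 4.** *The output satisfies $f(c_K)\le2nQ(K+2)\Delta_K$.*

Together, the lemmas give our upper bound.

**Theorem 1.** *There is an absolute constant $C$ such that, for every monotone game and every $\epsilon\in(0,1)$, ACE returns an $\epsilon$-NE after at most $L^C$ mixed queries of accuracy $\zeta$, where $\zeta\ge\epsilon/L^C$.*

A mixed query can be simulated by sampling, which gives the sample complexity under stochastic noise.

**Corollary 1.** *Suppose that playing $x$ returns a random vector in $[0,1]^n$ whose conditional mean is within $\zeta/2$ of $(\ell_i(x))_i$ in each coordinate. Then an $\epsilon$-NE can be found with probability at least $1-\delta$ from*
$$L^{O(1)}\,\epsilon^{-2}\log(2/\delta)$$
*observations, collected in $L^{O(1)}$ batches. For $\epsilon,\delta\le1/8$, every algorithm needs $\Omega(\epsilon^{-2}\log(1/\delta))$ observations in the worst case.*

**Corollary 2.** *Suppose the losses of a game are Borel and uniformly within $\zeta/2$ of those of some monotone game. They need not be convex. Then ACE finds a $2\epsilon$-NE of this game from $L^C$ mixed queries of accuracy $\zeta/2$.*

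For one agent, the analogue of Theorem 1 holds with pure queries. Our last result shows that this fails for games.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $N\ge1$ and $0<\epsilon\le2^{-N^2/c}$. Consider any randomized algorithm that makes fewer than $2^N-1$ pure queries. There is a monotone game with $3N$ agents, action sets $[-1,1]$ and infinitely differentiable losses, together with an oracle of accuracy $\epsilon^{1+c}$, on which the algorithm returns an $\epsilon$-NE with probability at most $1/2$.*

**Remark.** At $\epsilon=2^{-N^2/c}$ we have $L=O(d^2)$, and $\epsilon^{1+c}\le\epsilon/L^C$ for large $d$. On the same games and at the same accuracy, $\mathrm{poly}(d)$ mixed queries therefore suffice while $2^{\Omega(d)}$ pure queries are necessary. The oracle in Theorem 2 is a fixed function of the queried profile.

## 6 Conclusions

Monotone games can be solved at a linear rate down to the error level of their payoffs, up to a factor polynomial in the dimension and the logarithm of the accuracy. This yields the optimal sample complexity in $\epsilon$ up to logarithms. Unlike in convex minimization, the linear rate requires mixed queries.

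We have counted only queries, and we have not optimized the exponent $C$. For pure queries with adversarial errors $\epsilon/L^{C}$ and $d$ polylogarithmic in $1/\epsilon$, our results place the worst-case complexity between $\exp(\Omega(\sqrt{\log(1/\epsilon)}))$ and $\tilde O(\epsilon^{-2})$. Closing this gap remains open, as does the pure-query complexity for a fixed number of agents.

# Supplementary Material

## A Proofs

### A.1 Proof of Lemma 1

Write $\tilde\ell_i(u)=\ell_i(c_k+T_ku)$, $g(u)=T_k^\top F(c_k+T_ku)$ and $q=\prod_iq_i$. Fix $(m,S)\in Z_k$.

For fixed $\xi_{-i}$, the function $\xi_i\mapsto\tilde\ell_i(m+S\xi)$ is convex and bounded on $B_i$. It is therefore Lipschitz on the support of $q_i$, with gradient $S_ig_i(m+S\xi)$ almost everywhere. Integration by parts gives
$$\begin{aligned}\mathbb E\,g_i(m+S\xi)&=-S_i^{-1}\int\tilde\ell_i(m+S\xi)\,\nabla_iq(\xi)\,d\xi,\\ \mathbb E\,g_i(m+S\xi)\xi_i^\top&=-S_i^{-1}\int\tilde\ell_i(m+S\xi)\big(\nabla_iq(\xi)\xi_i^\top+q(\xi)I\big)\,d\xi.\end{aligned}\tag{4}$$
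These are the unknown parts of $H_k$. Since $\nabla_iq$ is parallel to $\xi_i$, the last integral is a symmetric matrix. This proves (c).

Each scalar integral in (4) has the form $\int\tilde\ell_i(m+S\xi)\psi(\xi)\,d\xi$, where $\psi=\psi_i\prod_{j\ne i}q_j$ is $C^1$ and compactly supported. Relative to the uniform law on $B_i/2$, the normalizing constant of $q_i$ is $(d_i+2)(d_i+4)(d_i+6)/48$. Hence $\psi$ and $\nabla\psi$ have $L^1$ norms polynomial in $d$.

Splitting $\psi_i$ into its positive and negative parts expresses the integral through two mixed queries, with coefficients polynomial in $d$. Since $\|S^{-1}\|\le W$, this proves (b).

For (a), rewrite the integral as
$$\int\tilde\ell_i(u)\,\psi\big(S^{-1}(u-m)\big)\det(S)^{-1}\,du$$
and differentiate the kernel in $(m,S)$. Because $0\le\tilde\ell_i\le1$, the integral and its derivative are bounded by $\mathrm{poly}(d)\,W$. The penalty term has norm at most $3\tau KW\sqrt d$ and Lipschitz constant at most $3\tau KW^2$. The map $S\mapsto S^{-1}$ is $W^2$-Lipschitz. As $d,K\le W$, all these bounds are $W^{O(1)}$. ∎

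### A.2 Proof of Lemma 2

Put $g=\eta/(2J)$, $r_j=2^{-j}D$ and $\lambda_j=g/r_j$. Choose any $a_0\in Z$. Given $a_0,\dots,a_j\in Z$, let
$$G_j(z)=H(z)+\sum_{s\le j}\lambda_s(z-a_s).$$
This operator is continuous and $\lambda_j$-strongly monotone. So there is a unique $z_j\in Z$ with $\langle G_j(z_j),z-z_j\rangle\ge0$ for all $z\in Z$.

*One stage.* Suppose $\|z_j-a_j\|\le r_j$, which holds for $j=0$. We find $a_{j+1}\in Z$ with $\|a_{j+1}-z_j\|\le r_{j+1}$.

Start from $V_0=\{y\in Z:\|y-a_j\|\le r_j\}$. At step $t$, evaluate $G_j$ at the centroid $y_t$ of $V_{t-1}$. This gives $\hat G_t$ with error at most $g/16$. Set
$$V_t=\{y\in V_{t-1}:\langle\hat G_t,y-y_t\rangle\le0\}.$$
Stop early if $\langle\hat G_t,\cdot\rangle$ is constant on $V_0$.

We have $\|\hat G_t\|\le\bar G:=\Lambda+2^{J+1}g$. Let $\alpha=g/(16\bar G)$. A halfspace through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume [Grünbaum, 1960]. Measuring volume in the affine hull of $V_0$, after $O(p\log(1/\alpha))$ steps the remaining set contains no translate of $\alpha V_0$.

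Thus, for every $y\in V_0$, some point of $(1-\alpha)y+\alpha V_0$ has been removed. It follows that
$$\min_t\langle\hat G_t,y_t-y\rangle\le2\alpha r_j\bar G=gr_j/8 .$$
This also holds after an early stop. By the minimax theorem there are probability weights $w_t$, determined by the observations, with $\sum_tw_t\langle\hat G_t,y_t-y\rangle\le gr_j/8$ for all $y\in V_0$.

Let $a_{j+1}=\sum_tw_ty_t$. Jensen's inequality and strong monotonicity give
$$\lambda_j\|a_{j+1}-z_j\|^2\le\sum_tw_t\langle G_j(y_t),y_t-z_j\rangle\le\frac{gr_j}8+\frac g{16}\cdot2r_j=\lambda_jr_{j+1}^2 .$$

*Linking the stages.* Adding the inequalities that define $z_j$ and $z_{j+1}$, and using the monotonicity of $G_j$, gives $\langle z_{j+1}-a_{j+1},z_j-z_{j+1}\rangle\ge0$. Therefore
$$\|z_{j+1}-a_{j+1}\|^2+\|z_{j+1}-z_j\|^2\le\|z_j-a_{j+1}\|^2\le r_{j+1}^2 .$$
In particular, the hypothesis of the next stage holds.

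Take $\hat z=a_J$ and $\bar z=z_{J-1}$. Then $\|\hat z-\bar z\|\le r_J\le\rho$. Moreover, $\|\bar z-a_s\|\le\sum_{j\ge s}r_j\le2r_s$ for each $s<J$. Hence $\|G_{J-1}(\bar z)-H(\bar z)\|\le2Jg=\eta$, which gives (1). There are $J$ stages and $\log(1/\alpha)=O(J+\log(\Lambda/\eta))$, which gives the evaluation count. ∎

### A.3 Proof of Lemma 3

**Step 1: (2) implies (3).** Let $g(u)=T_k^\top F(c_k+T_ku)$ and $S\succeq0$. Take a unit eigenvector $v$ of a block of $S$, with eigenvalue $s$. The reflection $\xi'=\xi-2\langle v,\xi\rangle v$ has the same law as $\xi$, and
$$\langle g(m+S\xi)-g(m+S\xi'),v\rangle\,\langle v,\xi\rangle\ge0 .$$
For $s>0$ this is monotonicity, and for $s=0$ the two arguments of $g$ coincide. Taking expectations and summing over an eigenbasis gives $\mathbb E\langle F(Y),T_k\xi\rangle\ge0$.

For a general cell, use the polar decomposition $T_k^{-1}A=SO$ in each block. Removing the orthogonal factor $O$ changes neither the law of $Y$ nor $\Psi_k(A)$. This proves (3).

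**Step 2: the base case.** Since $\|F_i(\xi)\|\le2$ and $\|Y_i-\xi_i\|\le d+\frac12$,
$$\mathbb E\langle F(Y),Y-\xi\rangle\ge\mathbb E\langle F(\xi),Y-\xi\rangle\ge-3d^2 .$$
Also $\Psi_0(A)=\|A\|_F\le d^2$. Thus (2) holds for $k=0$.

Now assume the lemma for some $k<K$. Lemmas 1 and 2 provide $\hat z=(\hat m,\hat S)$ and $\bar z=(\bar m,\bar S)$. We use $\eta\le\tau\le\Delta_{k+1}/16$ throughout.

By the definition of $P_k$,
$$\langle P_k(z),z-(m',M')\rangle=\Gamma_{k+1}(\mu,A;c_k+T_km')-\mathbb E\langle F(Y),T_kM'\xi\rangle.\tag{5}$$
Since $s^2/\sqrt{1+s^2}\ge s-1$, the newest penalty gives
$$\Gamma_{k+1}(\mu,A;c_k)\ge\Gamma_k(\mu,A;c_k)+3\tau(\|m\|-d).\tag{6}$$

**Step 3: the size constraints of $Z_k$ are inactive.** Put $\bar\Psi=\Psi_k(T_k\bar S)$, so that $\bar\Psi\ge\|\bar S\|_F$. By (2), (5) and (6),
$$\langle H_k(\bar z),\bar z-(0,I)\rangle\ge\Delta_k(\bar\Psi-Q_k)+2\tau\|\bar m\|-3\tau d+4\Delta_k(\operatorname{tr}\bar S^{-1}-d).$$
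By (1), the left side is at most $\eta(\|\bar m\|+\bar\Psi+\sqrt d)$. Rearranging gives
$$\tfrac12\Delta_k\bar\Psi+4\Delta_k\operatorname{tr}\bar S^{-1}+\tau\|\bar m\|\le\Delta_k(Q_k+5d)\le\Delta_kQ .$$
Hence $\bar\Psi\le2Q$, $\|\bar S^{-1}\|\le Q/4$ and $\|\bar m\|\le Q/\tau$. All three constraints involving $W$ are strict at $\bar z$.

For $j\le k$, we also obtain
$$\|T_j^{-1}T_{k+1}\|\le\tfrac12\bar\Psi+\tfrac12W\rho\le W.$$
The pair $(c_{k+1},T_{k+1})$ is a cell, because in local coordinates it is the midpoint of the cells $(0,0)$ and $\hat z$.

**Step 4: extending (1) to all cells.** Let $z=(m,M)$ be any cell, with $M$ not necessarily symmetric. Put $(m_t,M_t)=\bar z+t(z-\bar z)$ and $E=M-\bar S$.

For small $t\ge0$, the polar decomposition $M_t=S_tO_t$ is smooth in $t$, with $S_0=\bar S$ and $O_0=I$. The pairs $(m_t,S_t)$ and $(m_t,M_t)$ describe the same ellipsoids. By Step 3, $(m_t,S_t)\in Z_k$ for small $t$. Let $V$ and $\Omega$ be the derivatives of $S_t$ and $O_t$ at zero. Applying (1) at $(m_t,S_t)$, dividing by $t$ and letting $t\downarrow0$ gives
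$$\langle H_k(\bar z),(m-\bar m,V)\rangle\ge-\eta\|(m-\bar m,V)\| .$$

We have $E=V+\bar S\Omega$ with $\Omega$ skew-symmetric. By Lemma 1(c), the matrix component of $H_k(\bar z)$ is orthogonal to $\bar S\Omega$. So $V$ may be replaced by $E$ on the left.

For the right side, differentiate $S_t^2=M_tM_t^\top$ in an eigenbasis of $\bar S$, with eigenvalues $s_a$. This gives
$$V_{ab}=\frac{s_bE_{ab}+s_aE_{ba}}{s_a+s_b},$$
so $\|V\|_F\le\sqrt2\|E\|_F$, as in Araki and Yamagami [1981]. Therefore $\langle H_k(\bar z),z-\bar z\rangle\ge-\sqrt2\,\eta\|z-\bar z\|$.

Lemma 1(a) and $\|\hat z-\bar z\|\le\eta/(2\Lambda)$ now give $\langle H_k(\hat z),z-\hat z\rangle\ge-2\eta(1+\|z-\hat z\|)$. Since $P_k$ is monotone on all cells,
$$\langle P_k(z),z-\hat z\rangle\ge4\Delta_k\big(\operatorname{tr}(\hat S^{-1}M)-d\big)-2\eta(1+\|z-\hat z\|).\tag{7}$$

**Step 5: averaging.** Take a cell $(\mu,A)=(c_{k+1}+T_{k+1}m',\,T_{k+1}S')$ with $S'\succeq0$. Its coordinates $z=(m,M)$ in phase $k$ are $m=(\hat m+\hat Sm')/2$ and $M=\hat SS'/2$.

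Equations (5) and (7) give
$$\Gamma_{k+1}(\mu,A;c_k+T_k\hat m)\ge2\,\mathbb E\langle F(Y),T_{k+1}\xi\rangle+\Delta_k(2\operatorname{tr}S'-4d)-2\eta(1+\|z-\hat z\|).$$
Equations (3) and (6) give
$$\Gamma_{k+1}(\mu,A;c_k)\ge\Delta_k(\Psi_k(A)-Q_k)+2\tau\|m\|-3\tau d .$$
The average of the two left sides is $\Gamma_{k+1}(\mu,A;c_{k+1})$.

Since $m-\hat m=\hat Sm'-m$ and $\eta\|\hat S\|\le\tau$,
$$\eta(1+\|z-\hat z\|)\le\tau\big(\|m'\|+\|m\|+\|S'\|_F+2d\big).$$
When we average the two inequalities, the terms in $\|m\|$ cancel. Using $\operatorname{tr}S'\ge\|S'\|_F$, we get
$$\Gamma_{k+1}(\mu,A;c_{k+1})\ge\mathbb E\langle F(Y),T_{k+1}\xi\rangle+\Delta_{k+1}\big(\Psi_k(A)+\|S'\|_F-Q_k-5d\big)-\tau\|m'\| .$$
As $\Psi_k(A)+\|S'\|_F=\Psi_{k+1}(A)$, this is (2) for $k+1$. ∎

### A.4 Proof of Lemma 4

Fix an agent $i$ and a unit vector $v$ supported on block $i$. Let $\phi(t)=\ell_i(c_K+tT_Kv)$ on $[-1,t_{\max}]$, where $t_{\max}\ge1$ is the point at which the ray leaves $\mathcal X$. For $0\le t<t_{\max}$, the number
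$$p(t)=\langle F(c_K+tT_Kv),T_Kv\rangle$$
is a subgradient of $\phi$. In particular, $p(t)\ge\phi(0)-\phi(-1)\ge-1$.

By Lemma 3, $|\langle\nabla R_K,T_Kv\rangle|\le3\tau KW=3\Delta_K/16$ everywhere. Apply (3) to a cell with local coordinates $(tv,\,avv^\top)$, where $t,a\ge0$. With $U=t+a\langle v,\xi\rangle$, we obtain
$$\mathbb E[U\,p(U)]\ge\Delta_K(a-Q-t/4).\tag{8}$$

Taking $a=0$ shows that $p(t)\ge-2Q\Delta_K/t$ for $0<t<\min\{4Q,t_{\max}\}$.

If $t_{\max}\ge4Q$, then $t=a=2Q$ also defines a cell. The right side of (8) is then positive and $U\in[Q,3Q]$. So $p$ is positive somewhere in $[Q,3Q]$, and $\phi$ increases beyond $3Q$.

In either case, only deviations with $t\le4Q$ matter. The value of a convex function at an endpoint is at least its limit there, so
$$\phi(0)-\inf_{0\le t\le t_{\max}}\phi(t)\le\int_0^{4Q}\min\Big\{1,\frac{2Q\Delta_K}t\Big\}\,dt=2Q\Delta_K\Big(1+\ln\frac2{\Delta_K}\Big)\le2Q\Delta_K(K+2).$$
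Take the supremum over $v$ and sum over the agents. ∎

### A.5 Proofs of Theorem 1 and the Corollaries

*Theorem 1.* Lemma 4 and the choice of $K$ give $f(c_K)\le\epsilon$. We have $K=O(\log(2d/\epsilon))$, and the minimality of $K$ gives $\Delta_K\ge\epsilon/L^{O(1)}$. Thus $W$, $\Lambda$ and $J$ are $L^{O(1)}$, while $\eta$ and $\zeta$ are at least $\epsilon/L^{O(1)}$. Each of the $K$ phases applies Lemma 2 in dimension at most $2d^2$, with $O(d^2)$ queries per evaluation. The total is $L^{O(1)}$. ∎

*Corollary 1.* Answer each mixed query by averaging the observations at $O(\zeta^{-2}\log(2nL^C/\delta))$ independent draws from the queried distribution. Hoeffding's inequality controls the sampling error, Azuma's inequality controls the observation noise, and the bias is at most $\zeta/2$. By a union bound, all answers have accuracy $\zeta$ with probability at least $1-\delta$.

For the lower bound, take one agent with loss $\frac12\pm2\epsilon x$ on $[-1,1]$ and Bernoulli observations. An $\epsilon$-NE identifies the sign. Each observation contributes $O(\epsilon^2)$ to the Kullback–Leibler divergence between the two cases. Testing with error $\delta$ requires divergence at least $\ln(1/(4\delta))$, by the Bretagnolle–Huber inequality. ∎

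*Corollary 2.* The answers have accuracy $\zeta$ for the nearby monotone game. The two exploitabilities differ by at most $n\zeta\le\epsilon$. ∎

### A.6 Proof of Theorem 2

Notation in this proof is local. We build a random triangular system of $N$ equations, in which equation $j$ can be observed only where the earlier equations nearly hold. Each equation is represented by three agents.

**Step 1: the hidden equations.** Let $M=2^{C_0N}$ for a large absolute constant $C_0$, and put
$$a_j=M^{3(j-N-1)},\qquad b_j=a_j/M,\qquad r_j=C_1Na_j,\qquad\gamma=b_1/4 .$$
Fix a smooth $\beta\ge0$, supported in $(-1,1)$, whose integer translates sum to one. Take independent *labels* $U_{j,\kappa}$, uniform on $[0,1]$. For $t\in\mathbb R^N$, define
$$\varphi_j(t)=a_j\sum_{\kappa\in\mathbb Z^{\{j+1,\dots,N\}}}U_{j,\kappa}\prod_{i>j}\beta(t_i/r_j-\kappa_i),\qquad G_j(t)=t_j-\varphi_j(t).$$
The function $\varphi_j$ depends only on $t_{>j}$ and takes values in $[0,\frac12]$.

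Choose the absolute constant $C_1$ so that all partial derivatives of $\varphi_j$ have magnitude at most $1/(2N)$. Then $G$ is $\frac12$-strongly monotone, and $G_j$ is a 2-Lipschitz function of $t_{\ge j}$ in the maximum norm.

Let $h_j=2^{N+1}r_j$. For large $C_0$ we have $h_j\le Ma_j$, and hence
$$\sum_{i<j}h_i\le b_j/4.\tag{9}$$

Fix a smooth even function $\chi$ that is nonincreasing on $[0,\infty)$, equals one on $[-1,1]$, and vanishes outside $(-2,2)$. Define the gates
$$o_j(t)=\prod_{i<j}\chi\big(G_i(t)/\gamma\big).$$

**Step 2: the game.** Fix $R\ge1$ and let $s=\gamma^2/(600R)$. Choose a smooth 1-periodic sawtooth $\sigma_0$ such that:

- $|\sigma_0|\le1$;
- $\sigma_0'=1$ outside a fraction $1/M$ of each period;
- its first three derivatives are bounded by $M^{O(1)}$.

Set $\sigma(y)=s\,\sigma_0(y/s+\omega)$, where the phase $\omega$ is uniform on $[0,1]$ and independent of the labels.

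Group $j$ consists of three agents with joint action $x_j\in[-1,1]^3$. Let $t_j$ be the mean of their actions. For a width $\theta>0$ chosen below, let
$$u_j=(x_j-t_j\mathbf 1)/\theta\in\mathbf 1^\perp .$$
Increasing $x_{jk}$ by $\theta$ moves $u_j$ by $p_k=e_k-\mathbf 1/3$. Call a quantity *moderate* if it is bounded by $(R/\gamma)^{O(1)}$, uniformly in $x$, $\theta$ and the random choices.

For $u\in\mathbf 1^\perp$, write $y=u^{(1)}-u^{(2)}$, where superscripts denote coordinates. Let
$$\chi_1(u)=\chi(\|u\|/11),\qquad\chi_2(u)=\chi(\|u\|/22),\qquad v=(\tfrac12,\tfrac12,-1).$$
Choose a moderate $H$ such that $H-1$ bounds the norms and the Lipschitz constants in $u$ of both $\sigma'(y)v$ and $(1-\chi_2)\sigma'(y)v$.

Suppressing the dependence on $t$ through $\varphi_j$, define
$$\begin{aligned}C_{j1}(u)&=\tfrac H2\|u\|^2-\tfrac12\varphi_j\sigma(y),\\ C_{j2}(u)&=\tfrac H2\|u\|^2+\tfrac12\varphi_j\sigma(y),\\ C_{j3}(u)&=\tfrac H2\|u\|^2-\varphi_j\,(1-\sigma'(y))\,(u^{(3)}-u^{(1)}),\end{aligned}$$
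and
$$Z_j(u)=-(H-1)\chi_1(u)\,u+\varphi_j\chi_2(u)\sigma'(y)\,v,\qquad D_{jk}(u)=\int_{-\infty}^0Z_j^{(k)}(u+\lambda p_k)\,d\lambda .$$
The field $Z_j$ vanishes for $\|u\|\ge44$, so $D_{jk}$ and its first derivatives are moderate. Before normalization, the loss of agent $(j,k)$ is
$$\ell_{jk}(x)=\tfrac12t_j^2+\theta\,C_{jk}(u_j)+\theta\,o_j(t)D_{jk}(u_j).$$

**Step 3: the game is monotone.** Differentiating each loss in its owner's action gives
$$F_j=\tfrac13t_j\mathbf 1-\varphi_je_3+n_j+\theta E_j,\tag{10}$$
where
$$n_j=Hu_j-\varphi_j\sigma'(y_j)v+o_jZ_j(u_j)\in\mathbf 1^\perp,\qquad E_j=\tfrac13\frac{\partial o_j}{\partial t_j}\big(D_{jk}(u_j)\big)_{k\le3}.$$

For fixed $t$, the field $n_j$ is 1-strongly monotone in $u_j$. When $o_j=0$, this follows from the choice of $H$. When $o_j=1$,
$$n_j=\lambda(u_j)\,u_j-\varphi_j(1-\chi_2)\sigma'(y_j)v,\qquad\lambda=H-(H-1)\chi_1.\tag{11}$$
Here $\lambda\ge1$ is nondecreasing in $\|u_j\|$. The second term vanishes for $\|u_j\|\le22$, and $\lambda=H$ elsewhere. So the symmetric part of the Jacobian is at least $I$ in both regions. Intermediate values of $o_j$ give convex combinations of these two fields.

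The derivatives of $n_j$ in $t$, and of $E_j$ in $(t,u_j)$, are moderate. Consider a direction $\dot x_j=\dot t_j\mathbf 1+\theta\dot u_j$ with $\dot u_j\perp\mathbf 1$. By (10) and the strong monotonicity of $G$, there is a moderate $\Lambda\ge1$ with
$$\langle\nabla F\,\dot x,\dot x\rangle\ge\tfrac12\|\dot t\|^2+\theta\|\dot u\|^2-\Lambda\theta\big(\|\dot t\|^2+\|\dot t\|\|\dot u\|+\theta\|\dot u\|^2\big).$$
Choose $\theta=\min\{\gamma/4,\,1/(4\Lambda^2)\}$. The right side is then nonnegative. So $F$ is monotone, and in particular each loss is convex in its owner's action.

**Step 4: approximate equilibria solve all the equations.** Suppose that some $|G_j(t)|$ exceeds $\gamma/2$, and take the first such $j$. During any unilateral move of length at most $\theta$, we have $o_j=1$ and $E_j=0$, so (11) applies. There are two cases.

*Case $\|u_j\|\le10$.* The coordinates of $F_j$ sum to $G_j$. So some $F_{jk}$ has the sign of $G_j$ and magnitude at least $\gamma/6$. Let this agent move a distance $\theta\gamma/12$ against that sign. The move is feasible because $|x_{jk}-t_j|\le10\theta$, while $t_j>0$ if $G_j>0$ and $t_j<\frac12$ if $G_j<0$. Along the move $n_j=u_j$, so $F_{jk}$ changes at rate at most $1/\theta$. The agent gains at least $\theta\gamma^2/144$.

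*Case $\|u_j\|>10$.* Choose $k$ with $|u_j^{(k)}|\ge10/\sqrt3$, and move $x_{jk}$ a distance $\theta$ toward $t_j$. Along the move $|u_j^{(k)}|\ge5$. The second term of (11) has norm at most $\lambda$. So $F_{jk}$ has the sign of $u_j^{(k)}$ and magnitude at least $5\lambda-\lambda-1\ge1$. The agent gains at least $\theta$.

Consequently,
$$f(x)\le\epsilon_0:=\theta\gamma^2/200\quad\Longrightarrow\quad\max_j|G_j(t)|\le\gamma/2.\tag{12}$$

**Step 5: the oracle.** Define surrogate losses $\tilde\ell_{jk}$ as follows. For $k=1,2$, replace $\sigma$ and $\sigma'$ by zero. For $k=3$, replace $\sigma'$ by one. The surrogates do not depend on $\omega$.

For $k=1,2$, the variable $y$ changes at unit rate along $p_k$, and $\chi_2$ has total variation at most two on any line. Integration by parts therefore bounds the $\sigma$-dependent part of $D_{jk}$ by $3s/2$. Hence
$$|\ell_{jk}-\tilde\ell_{jk}|\le2\theta s\le\epsilon_0/R.$$
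For $k=3$, the variable $y$ is constant along $p_3$. So $\ell_{j3}=\tilde\ell_{j3}$ whenever $\sigma'(y_j)=1$.

The oracle returns $\tilde\ell(x)$ if $\sigma'(y_j)=1$ for all $j$, and returns $\ell(x)$ otherwise. It has accuracy $\epsilon_0/R$.

Count the algorithm's output as one more query, so that there are fewer than $2^N$ queries. Consider the run in which every answer is $\tilde\ell$. Its queries are independent of $\omega$. It therefore agrees with the true run except with probability at most $N2^N/M\le1/4$. It remains to analyze this surrogate run.

**Step 6: the surrogate run needs $2^N$ queries.** Say that a query *exposes* level $j$ if $|G_i(t)|<2\gamma$ for all $i<j$. If level $j$ is not exposed, then $o_j=0$ and $\tilde\ell_{jk}$ involves no labels.

We can therefore answer a query by processing its exposed levels in increasing order, revealing at each level the labels with nonzero weight in $\varphi_j(t)$. The unrevealed labels remain independent and uniform.

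Call a query *fresh at $j$* if it exposes level $j$ and none of its level-$j$ labels has been revealed before. At most $2^N$ labels have nonzero weight, so one has weight at least $2^{-N}$. At a fresh query, the conditional density of $\varphi_j(t)$ is thus at most $2^N/a_j$. By a union bound, except with probability $N2^N\cdot8b_j2^N/a_j=8N4^N/M\le1/4$,
$$|G_j(t)|>4b_j\quad\text{for every }j\text{ and every query fresh at }j.\tag{13}$$

Two queries that share a level-$j$ label have coordinates $t_{>j}$ within $2r_j$ of each other in the maximum norm. Starting from any query that exposes $j$, follow shared labels backward in time. This reaches a query that is fresh at $j$ and whose coordinates $t_{>j}$ are within $h_j$ of those of the starting query.

Assume (13). We prove the following claim by induction on $j$.

> If a query $x$ satisfies $|G_i|<2\gamma$ for all $i\le j$, then there are $2^j$ distinct queries whose coordinates $t_{>j}$ are within $\sum_{i\le j}h_i$ of those of $x$.

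The case $j=0$ is trivial. For $j\ge1$, the query $x$ exposes level $j$. Let $x'$ be a query that is fresh at $j$ and within $h_j$ of $x$ in the coordinates $t_{>j}$. Both $x$ and $x'$ satisfy the hypothesis for $j-1$.

By (9), each of them yields $2^{j-1}$ queries whose coordinates $t_{\ge j}$ are within $b_j/4$ of its own. On the family of $x$, we have $|G_j|\le2\gamma+b_j/2\le b_j$. On the family of $x'$, (13) gives $|G_j|>3b_j$. The two families are disjoint, which proves the claim.

By (12), a successful output satisfies the hypothesis for $j=N$. This would require $2^N$ distinct queries, a contradiction. The true run therefore succeeds with probability at most $1/4+1/4$. By averaging, the same bound holds for some fixed labels and phase.

**Step 7: normalization.** The quantities $1/\theta$ and $\sup_{x,j,k}|\ell_{jk}(x)|$ are $(R/\gamma)^{O(1)}$, and $1/\gamma=2^{O(N^2)}$. Hence there is an absolute constant $C_2$ such that the losses $\frac12+(\epsilon/\epsilon_0)\ell_{jk}$ lie in $[0,1]$ whenever
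$$\epsilon\le(2^{N^2}R)^{-C_2}.$$
After this rescaling, the exploitability threshold is $\epsilon$ and the oracle has accuracy $\epsilon/R$. Take $c=1/(2C_2)$ and $R=\epsilon^{-c}$. The displayed condition then follows from $\epsilon\le2^{-N^2/c}$. ∎
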